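# Black-Box Limits of Provable Security for Arbitrary Model Extraction Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a server provably protect a model by remembering and analyzing its clients' queries? Known negative answers exhibit undetectable attacks. They mainly concern parities and decision trees, rest on cryptographic assumptions, and defeat only efficient defenses.

We prove an unconditional barrier to security proofs, for general models and general defenses. Suppose that the models in a class can be recovered exactly, in polynomial time, from any oracle that errs on a $\gamma$ fraction of benign inputs. Then no defense that serves benign clients with error at most $\gamma/256$ has a black-box security proof from any true bounded-round assumption. The defense may be stateful, secret-keyed and computationally unbounded, and it may both refuse queries and alter labels.

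We apply the barrier to nondegenerate one-hidden-layer ReLU networks of any polynomial width, over any bounded samplable data distribution with a little added noise. A variant covers all polynomial-size decision trees, and parities with error up to $1/4-1/\mathrm{poly}(n)$. Exact recovery cannot be weakened to approximate recovery in the general theorem: from one-way functions, we obtain a provably secure observational defense for a class that can be approximately extracted from every slightly corrupted oracle.

## 1 Introduction

A client with query access to a machine learning model may try to reconstruct it [23]. The strongest attacks compare the answers to related queries, such as two nearby points. Each query may look ordinary, but together they stand out. This suggests that the server should keep a history and search it for suspicious structure, as PRADA does [16].

Karchmer [17] formalized such monitors as *observational model extraction defenses* (OMEDs) and asked whether they can give provable security. He gave a negative answer for efficient OMEDs protecting decision trees, under subexponential LPN, using Covert Learning [2]. He left open the extension to neural networks and to non-product distributions. Ghazi, Manurangsi and Steinke [9] broadened the question to interactive servers that also perturb their answers.

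### 1.1 Towards General Limits on Provable Security

Many models appear hard to learn from random examples. The hope behind a monitor is that queries which pass its tests are no more useful than random ones, so that security follows from a standard hardness assumption.

An undetectable attack refutes this hope for one class at a time, by planting a trapdoor suited to that class. A general attack of this kind should not be expected (Remark 6.2). We therefore study the security proof itself.

### 1.2 Our Contributions

We address the following question.

> Suppose a model can be extracted past every fixed, mostly accurate way of answering queries. Can a defense with memory be proved to do better?

For exact extraction and black-box proofs, the answer is no.

**Theorem 1.1** (informal version of Theorem 4.5). *Suppose a class can be extracted exactly and efficiently from every oracle with error $\gamma\ge1/\mathrm{poly}(n)$ on benign inputs. Take any defense with error at most $\gamma/256$ on benign clients. Then any polynomial-time black-box reduction that bases its security on a bounded-round assumption yields a polynomial-time attack on that assumption.*

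The assumption may be LWE, LPN, or the hardness of learning the protected class from random examples. The theorem also excludes reductions of time $2^{n^{o(1)}}$ from subexponential assumptions. It is accompanied by three results.

- **Neural networks.** The barrier holds for one-hidden-layer ReLU networks with exact outputs and without nearly constant or nearly duplicate activation patterns. The benign distribution can be any bounded samplable distribution with inverse-polynomial additive noise (Theorem 5.2).
- **Decision trees and parities.** The barrier holds for all polynomial-size decision trees, and for parities up to the unique decoding radius (Corollary 4.7).
- **A provably secure OMED.** If one-way functions exist, Theorem 1.1 becomes false when "exactly" is replaced by "to error $64\gamma$" (Theorem 6.1).

The barrier rules out proofs and does not supply attacks. Its client sends a fixed polynomial number of batches, as the model of [9] allows. It does not cover a server that caps usage below that number, such as one that accepts only the single batch considered in [17].

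### 1.3 Rewinding, and the Relationship to Sybil Attacks

Consider a client that sends truly random benign queries and then finds the model by exhaustive search. Every useful defense must serve it. A black-box reduction must therefore break its assumption when given this client, inefficient as it is. We show that the exhaustive search can be carried out efficiently by rewinding the reduction.

**The central observation.** The reduction plays the server, and a rewound reduction forgets what it was asked. We can put related queries to it in different executions, each of which looks benign. This is a Sybil attack on the proof, and it works however well the real defense links its clients. The reduction thus becomes a memoryless oracle for the model, and we run the extractor on it.

**Three obstacles.** First, the reduction may answer rarely and partly incorrectly, and we cannot check its labels. Direct product decoding handles this. Second, it need not have any model in mind, and may choose one after seeing the queries. We use earlier rounds to confine it to a short list of models. Third, it may rewind the client and nest many sessions. We use many rounds and recursive look-aheads with shrinking budgets.

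### 1.4 More Related Work

**Meta-reductions.** Simulating an inefficient adversary is an established way to rule out reductions [1, 5, 8]. The closest work is that of Pass [21], who treats special-sound protocols with unique witnesses. We take from it the notion of a bounded-round assumption and the use of recursive rewinding, which originates in [22]. In that setting the statement is public and transcripts can be verified. Neither is true here.

**Stateful servers.** Under the Planted XOR assumption, [9] extracts parities from efficient servers of error $n^{-1/2-\varepsilon}$. It also gives a secure defense for *hashed* parities, under LPN in the random oracle model. Corollary 4.7 shows that without the hash no defense has a black-box proof, even with unbounded time and constant error below $1/4$. Distributed queries are studied in locally covert learning [14], and empirically in [18].

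**Decoding and extraction.** Lemma 4.4 adapts the trusted-advice decoder of Impagliazzo, Jaiswal, Kabanets and Wigderson [15]. Lemma 4.6 is a moment argument of the kind that links XOR lemmas to threshold direct product theorems [24]. Reading neurons off changes of slope is standard [3, 4, 20]. We need a version that tolerates adversarial corruptions.

### 1.5 Organization

Section 3 defines defenses and security proofs. Section 4 proves the barrier and treats parities and decision trees. Section 5 treats neural networks. Section 6 gives the secure OMED.

## 2 Technical Preliminaries

All statements concern sufficiently large $n$. *Efficient* means probabilistic polynomial time, with polynomial advice allowed. Our algorithms introduce advice only in Section 5.

A model class $\mathcal C$ consists of functions specified by *names* of $s=\mathrm{poly}(n)$ bits, from which they can be evaluated efficiently. Inputs and labels have polynomial length. The *benign distribution* $D$ on inputs is efficiently samplable.

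We use Hoeffding's inequality and the Chernoff bounds. In particular, a binomial or hypergeometric variable of mean $m$ is at most $(1-a)m$ with probability at most $e^{-a^2m/2}$ [13].

For $S\subseteq[n]$ and $g:\{0,1\}^n\to[-1,1]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\mathbb E_x[g(x)\chi_S(x)]$.

**Fact 2.1** ([11, 19]). *With query access to $g$, one can in time $\mathrm{poly}(n,1/\kappa)$ output a list that, with probability at least $1/2$, contains every $S$ with $|\hat g(S)|\ge\kappa$. A $\pm1$-valued decision tree $f$ with $m$ leaves satisfies $\sum_S|\hat f(S)|\le m$.*

## 3 Abstract Defenses and Their Security Proofs

**Definition 3.1** (Defense). A *defense* is any randomized interactive strategy that knows the model $f$. In each round it receives a batch of queries and returns a label or $\bot$ for each. It is *$(\delta,c)$-accurate* for $N$ batches of size $M$ if the following holds for every $f\in\mathcal C$. On $N$ independent batches from $D^M$, with probability at least $c$, all but a $\delta$ fraction of its replies are correct labels.

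A complete OMED corresponds to $\delta=0$.

We describe an $N$-round client by its next-message function. A *node* is a tuple $v=(\omega,y^1,\dots,y^j)$ of a random tape and $j$ reply vectors. If $j<N$, the node is *inner*, and the client maps it to the next batch. If $j=N$, it is a *leaf*, and the client maps it to its output. Nodes form a forest under the prefix order.

A client *defeats* a $(\delta,c)$-accurate defense if, for every $f\in\mathcal C$, it outputs $f$ with probability at least $c-2^{-n/4}$. For *$\varepsilon$-approximate* extraction, a hypothesis of error at most $\varepsilon$ under $D$ suffices. Requiring this much of the client only strengthens our negative results.

**Definition 3.2** (Assumption). An *$r$-round assumption* consists of a threshold $\tau$ and a challenger of arbitrary complexity. The challenger sends an opening message, responds to at most $r$ messages from an attacker, and decides whether the attacker wins. It may also fix a function $\mathcal O$ at the start, which the attacker can query freely and unobserved. The attacker's *advantage* is its winning probability minus $\tau$.

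The function $\mathcal O$ lets us include the assumption that a given function family is pseudorandom.

**Definition 3.3** (Black-box proof). A *$T$-time black-box proof* is a classical $T$-time oracle algorithm $R$ such that $R^B$ has advantage at least $1/T$ whenever $B$ is a client that defeats the defense with $N$ batches of size $M$.

The algorithm $R$ may depend on the class, the defense, $M$ and $N$, but not otherwise on $B$. It queries $B$ at the given parameter $n$, on nodes of its choice. It can therefore choose tapes, rewind, and interleave sessions.

**Definition 3.4.** The class $\mathcal C$ *admits no provable defense with error $\delta$* over $D$ if, for every polynomial $r$, there are polynomials $M,N$ with the following property. Let a defense be $(\delta,c)$-accurate for $N$ batches of size $M$. Suppose it has a $T$-time black-box proof from an $r$-round assumption, where $n\le T\le2^{n^{1/3}}$. Then some attacker, with no client oracle, has advantage at least $1/(2T)$ in time $T^{O(d^2)}$, where $d=\lfloor\log_nT\rfloor$.

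This running time is polynomial if $T$ is polynomial, and $2^{n^{o(1)}}$ if $T=2^{n^{o(1)}}$.

**Definition 3.5** (Robust extraction). The class $\mathcal C$ is *$\gamma$-extractable* over $D$ if there are an efficiently recognizable set of names $\mathcal H\supseteq\mathcal C$ and an efficient algorithm $E$ with the following property. For every $h\in\mathcal H$ and every function $g$ with $\Pr_{x\sim D}[g(x)\ne h(x)]\le\gamma$, the algorithm $E^g$ outputs the name $h$ with probability at least $2/3$.

The queries of $E$ may be adaptive and arbitrarily conspicuous.

## 4 The Barrier

### 4.1 The Brute-Force Client

**Definition 4.1** (Decodable family). A *decodable family* over $D$ consists of polynomials $M,K$, a deterministic efficient predicate "$h$ *fits* $(X,y)$" on names, batches of size $M$ and reply vectors, and an algorithm $\mathsf{Dec}$. They satisfy two conditions.

1. Call $X$ *good* if, for every $y$, at most $K$ names fit $(X,y)$. Then $X\sim D^M$ is good except with probability $2^{-n}$.
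2. Let $P$ be a randomized map from batches to replies, and let $\varepsilon\ge2^{-n}$. Then $\mathsf{Dec}^P(\varepsilon)$ outputs a list in time $\mathrm{poly}(n,1/\varepsilon)$. Any fixed $h$ with $\Pr_{X\sim D^M}[h\text{ fits }(X,P(X))]\ge\varepsilon$ is listed except with probability $2^{-n}$.

Fix such a family, and put
$$N=2\big(r+(n+1)^2+2\big).$$
Let $\rho$ assign an independent batch $X_v\sim D^M$ to every inner node $v$, where tapes range over $\{0,1\}^n$. We say that $h$ *fits the edge* from $v$ to its child $(v,y)$ if it fits $(X_v,y)$.

The *brute-force client* $B_\rho$ answers an inner node $v$ with $X_v$. At a leaf $v$, it finds by exhaustive search
$$\Lambda(v)=\{h: h\text{ fits at least }N/2\text{ edges on the path to }v\}.$$
If $|\Lambda(v)|>2K$, which cannot happen when the batches on the path are good, it outputs $\bot$. Otherwise it applies a deterministic efficient *output rule* to $\Lambda(v)$ and the transcript.

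### 4.2 Simulating the Client

**Theorem 4.2.** *Let $R$ run in time $T$, where $n\le T\le2^{n^{1/3}}$, and play against an $r$-round challenger. There is an attacker with no client oracle, running in time $T^{O(d^2)}$, whose winning probability is within $1/(4T)$ of that of $R^{B_\rho}$ for random $\rho$.*

*Proof.* Increasing $T$ polynomially, assume that $R$ asks each node at most once, and only after its parent. Below, "query" means a query to the client. Set
$$t_i=\lfloor T/n^i\rfloor,\qquad \varepsilon=\frac1{4T\,(4TNK)^{d+1}}.$$
Then $t_{d+1}=0$ and $t_i<n(t_{i+1}+1)$. Since $\log T=O(n^{1/3})$, we also have $d\le n$ and $\varepsilon/T\ge2^{-n}$.

**The simulator.** A *configuration* consists of the state of $R$ and a table of the nodes asked so far. The table stores a batch $X_v$ and a list $L_v$ for each answered inner node.

We define procedures $\mathsf{Run}_0,\dots,\mathsf{Run}_d$. The attacker is $\mathsf{Run}_0$, which starts $R$ and relays its messages to the challenger. For $i\ge1$, $\mathsf{Run}_i$ resumes $R$ from a given configuration with fresh coins. It stops when $R$ has asked $t_i$ more queries, tries to message the challenger, or halts. All procedures forward calls to $\mathcal O$. The procedure $\mathsf{Run}_i$ answers queries as follows.

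- *Inner node $v$.* If $i=d$, set $L_v=\emptyset$. Otherwise set $L_v=\mathsf{Dec}^{P}(\varepsilon/T)$, where $P(X)$ is the following look-ahead:
  1. Copy the current configuration. In the copy, answer $v$ with $X$ and give $v$ the empty list.
  2. Execute $\mathsf{Run}_{i+1}$ on the copy, and choose $j\in[T]$ uniformly.
  3. If the $j$-th query of that execution is a child $(v,y)$, return $y$. Otherwise return the all-$\bot$ vector.

  After setting $L_v$, answer $v$ with a fresh $X_v\sim D^M$.
- *Leaf $v$.* From the lists of the ancestors of $v$, keep the names that fit at least $N/2$ edges of its path. Answer as the client would, with this set in place of $\Lambda(v)$.

Each procedure calls the next $\mathrm{poly}(T/\varepsilon)$ times. The total time is $(T/\varepsilon)^{O(d+1)}=T^{O(d^2)}$.

**Sound histories.** At any moment of $\mathsf{Run}_i$, the *history* is the execution leading to the current configuration. It excludes finished look-aheads. It splits into segments $0,\dots,i$, where segment $j$ contains the at most $t_j$ queries asked in $\mathsf{Run}_j$.

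Call an edge $(u,u')$ *short* if both nodes are asked in the same segment $j$, with $u'$ at most $t_{j+1}$ queries after $u$ and no message to the challenger between them. In that case $j<d$, and $L_u$ was computed by $\mathsf{Dec}$. Call a history *sound* if:

- (a) all its batches are good;
- (b) whenever $h$ fits both a short edge $(u,u')$ and an edge on the path to $u$, we have $h\in L_u$.

We claim that a leaf $v$ asked in a sound history is answered correctly. The edges on its path occupy non-overlapping intervals of the history. At most $d$ of them cross a boundary between segments, and at most $r$ contain a message to the challenger. Within segment $j$, at most $t_j/(t_{j+1}+1)<n$ of them span more than $t_{j+1}$ queries. So at most
$$d+r+(d+1)n\le N/2-2$$
edges on the path fail to be short. Every $h\in\Lambda(v)$ therefore fits two short edges. By (b), applied to the later one, $h$ lies in an ancestor's list. The simulator thus computes exactly $\Lambda(v)$.

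The *ideal continuation* of a configuration answers inner nodes with fresh batches and answers leaves correctly. By the claim, $\mathsf{Run}_i$ can be coupled to agree with it for as long as the history is sound.

**The probability of unsoundness.** Let $e_0$ be the probability that the history of $\mathsf{Run}_0$ becomes unsound. For $i\ge1$, let $e_i$ be the supremum of the corresponding probability for $\mathsf{Run}_i$. The supremum is over sound starting histories that end by asking an inner node, which is then answered with $X\sim D^M$ and given the empty list.

Condition (a) fails with probability at most $(T+1)2^{-n}\le2T\varepsilon$. Segment $d$ has no short edges, so $e_d\le2T\varepsilon$.

Let $i<d$. A first violation of (b) in $\mathsf{Run}_i$ involves a node $u$ asked in segment $i$ while the history was sound, and a name $h$ fitting an edge on the path to $u$. Condition on the history when $u$ is asked. It determines at most $NK$ such names. Fix one.

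Let $p$ be the probability, in the ideal continuation, that $R$ asks a child of $u$ whose edge $h$ fits, within $t_{i+1}$ queries and before messaging the challenger.

- If $p\le e_{i+1}+\varepsilon$, then by the coupling $(u,h)$ causes the first violation with probability at most $e_{i+1}+\varepsilon$.
- Otherwise, $\mathsf{Run}_{i+1}$ on a random $X$ asks such a child with probability at least $p-e_{i+1}>\varepsilon$. So $h$ fits $(X,P(X))$ with probability at least $\varepsilon/T$. Hence $h\notin L_u$ with probability at most $2^{-n}\le\varepsilon$.

Summing over $u$ and $h$ gives
$$e_i\le2T\varepsilon+TNK(e_{i+1}+\varepsilon).$$
By induction, $e_i\le(4TNK)^{d-i+1}\varepsilon$, so $e_0\le1/(4T)$. The ideal continuation of the initial configuration is exactly $R^{B_\rho}$ with $\rho$ sampled lazily. ∎

**Corollary 4.3.** *Fix a decodable family and an output rule. Suppose that for every $r$, every $(\delta,c)$-accurate defense and every $f\in\mathcal C$, the brute-force client with independent random batches extracts $f$ with probability at least $c-O(N2^{-n})$. Then $\mathcal C$ admits no provable defense with error $\delta$.*

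*Proof.* Different tapes use disjoint parts of $\rho$. For fixed $f$, the success probability of $B_\rho$ is therefore an average of $2^n$ independent $[0,1]$-valued variables, each of mean at least $c-O(N2^{-n})$. Apply Hoeffding's inequality with deviation $2^{-n/3}$, and a union bound over the at most $2^s$ models. Except with probability $2^{-n}$ over $\rho$, the client $B_\rho$ defeats the defense.

A black-box proof thus has advantage at least $1/T-2^{-n}$ for random $\rho$. Theorem 4.2 loses at most a further $1/(4T)$. ∎

### 4.3 From Robust Extraction to Decoding

**Lemma 4.4.** *Let $\mathcal C$ be $\gamma$-extractable, with $\gamma\ge1/\mathrm{poly}(n)$. Put $\theta=\gamma/128$, and let $M$ be the least even integer above $200(n+s+\ln(1/\theta))/\theta$. Say that $h$ fits $(X,y)$ if $h\in\mathcal H$ and $y_i\ne h(X_i)$ for at most $\theta M$ indices $i$. This gives a decodable family with $K=1$.*

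*Proof.* Distinct $h,h'\in\mathcal H$ disagree on more than $\gamma$ of the mass of $D$. Otherwise $E^h$ would output each of them with probability at least $2/3$. So they disagree on more than $2\theta M$ points of a random batch, except with probability $e^{-\gamma M/8}$. A union bound over pairs gives condition 1.

**The decoder.** It performs $\lceil6n/\varepsilon\rceil$ independent trials and lists their outputs. A trial samples $X\sim D^M$, a reply $y=P(X)$, and a uniform set $A\subseteq[M]$ of size $M/2$.

A *probe at $x$* chooses a uniform index $i\notin A$. It forms a batch $X'$ with $X'_A=X_A$, $X'_i=x$, and fresh samples elsewhere, and computes $y'=P(X')$. The probe *passes* if $y'$ and $y$ differ in at most $2\theta M$ positions of $A$.

Define $g(x)$ by making $\lceil(8/\varepsilon)\ln(1/\theta)\rceil$ probes at $x$ and returning $y'_i$ from the first that passes, or $\bot$ if none does. Values are cached, so $g$ is a random function sampled on demand. The trial outputs $E^g$.

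Suppose that $h$ fits $(X,P(X))$ with probability at least $\varepsilon$. It suffices to show that a trial outputs $h$ with probability at least $\varepsilon/6$.

**Lucky trials.** For a pair $(X',y')$, let $W=\{j:y'_j\ne h(X'_j)\}$. Call the pair *deceptive* if $|W\cap A|\le3\theta M$ and $|W|>12\theta M$. A fixed pair is deceptive with probability at most $e^{-\theta M/2}$ over $A$.

Given $(A,X_A)$, complete the batch with fresh samples and apply $P$. Let $\alpha$ be the probability that $h$ fits the result, and $\phi$ the probability that the result is deceptive. Call the trial *lucky* if
$$h\text{ fits }(X,y),\qquad\alpha\ge\varepsilon/4,\qquad\phi\le\theta\varepsilon/4.$$
The first condition holds and the second fails with probability at most $\varepsilon/4$. By Markov's inequality, the third fails with probability at most $4e^{-\theta M/2}/(\theta\varepsilon)\le\varepsilon/4$. So a trial is lucky with probability at least $\varepsilon/2$. Fix a lucky trial.

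**Passing probes are usually right.** In a probe at $x\sim D$, the batch $X'$ is a fresh completion of $X_A$, and $i$ is independent of $(X',y')$. The probe passes whenever $h$ fits $(X',y')$. Its passing probability $\pi$ is thus at least $\varepsilon/4$.

A passing probe has $|W\cap A|\le3\theta M$, so it is deceptive or has $|W|\le12\theta M$. Therefore
$$\Pr[\text{pass and }y'_i\ne h(x)]\le\phi+24\theta\pi\le25\theta\pi.\tag{1}$$

**Few inputs are refused.** Let $\pi(x)$ be the passing probability at $x$. Put $Z=\{x:\pi(x)<\pi/2\}$ and $\zeta=D(Z)$, and suppose that $\zeta>\theta$. By definition, $\Pr[\text{pass and }x\in Z]<\pi\zeta/2$.

On the other hand, at least a $3\zeta/4$ fraction of the entries of $X'$ outside $A$ lie in $Z$, except with probability $e^{-\zeta M/64}\le\pi/3$. Since $i$ is independent of $(X',y')$,
$$\Pr[\text{pass and }x\in Z]\ge\frac{2\pi}3\cdot\frac{3\zeta}4=\frac{\pi\zeta}2.$$
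This contradiction shows that $\zeta\le\theta$.

**The error of $g$.** For $x\notin Z$, no probe passes with probability at most $\theta$. The first passing probe is wrong with probability at most $(2/\pi)\Pr[\text{pass and }y'_i\neq h(x)\mid x]$. By (1), the expected error of $g$ is at most $\theta+\theta+50\theta=52\theta$.

With probability at least $1/2$, the error is at most $104\theta\le\gamma$. In that case $E^g$ outputs $h$ with probability at least $2/3$. A trial therefore succeeds with probability at least $\frac\varepsilon2\cdot\frac12\cdot\frac23=\varepsilon/6$. ∎

**Theorem 4.5** (Main theorem). *If $\mathcal C$ is $\gamma$-extractable over $D$, with $\gamma\ge1/\mathrm{poly}(n)$, then $\mathcal C$ admits no provable defense with error $\gamma/256$ over $D$.*

*Proof.* Use the family of Lemma 4.4, with the rule that outputs the sole member of $\Lambda(v)$. Suppose all batches are good and at most a $\theta/2$ fraction of the replies are incorrect. Then $f$ fits more than half of the edges, and no other name fits any of those edges. Hence $\Lambda(v)=\{f\}$. This happens with probability at least $c-N2^{-n}$, so Corollary 4.3 applies. ∎

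### 4.4 Parities and Decision Trees

General decision trees cannot be recovered exactly from a corrupted oracle. We decode their Fourier coefficients instead. Here $D$ is uniform on $\{0,1\}^n$, labels are $\pm1$, and $\bot$ is read as $0$.

**Lemma 4.6.** *Let $1/\mathrm{poly}(n)\le\eta\le1/2$ and $M=\lceil8(n+1)^2/\eta^4\rceil$. Say that $S$ fits $(X,y)$ if $|\sum_iy_i\chi_S(X_i)|\ge\eta M$. This gives a decodable family with $K=2/\eta^2$.*

*Proof.* By Hoeffding's inequality, except with probability $2^{-n}$,
$$\Big|\sum_i\chi_U(X_i)\Big|\le\eta^2M/2\quad\text{for all }U\ne\emptyset.\tag{2}$$
Suppose that (2) holds and $m$ sets fit $(X,y)$. Apply Cauchy–Schwarz to $y$ and the suitably signed sum of their characters. This gives $(m\eta M)^2\le M(mM+m^2\eta^2M/2)$, so $m\le2/\eta^2$.

For decoding, let $t$ be the least integer with $\eta^t\le\varepsilon/2$. Then $t\le n+1$, and $\kappa:=\varepsilon\eta^{2t}/2\ge\varepsilon^3\eta^2/8$. If $S$ fits $(X,y)$ with probability at least $\varepsilon$, where $y=P(X)$, then for independent uniform indices $i_1,\dots,i_{2t}$,
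$$\mathbb E\prod_{a=1}^{2t}y_{i_a}\chi_S(X_{i_a})=\mathbb E\Big(\frac1M\sum_iy_i\chi_S(X_i)\Big)^{2t}\ge2\kappa.$$
Tuples in which no index occurs exactly once have total probability at most $(t^2/M)^t\le\eta^{3t}\le\kappa$. The remaining tuples thus contribute at least $\kappa$.

A trial samples a tuple and takes its first index $i$ that occurs exactly once. If there is none, it sets $g=0$. Otherwise it samples $X$ outside position $i$, and defines $g(x)=\prod_ay_{i_a}$, where $y$ is the reply of $P$ when $X_i=x$. Values of $g$ are cached.

Given the tuple and the other entries of $X$, the displayed product equals $g(x)\chi_S(x)$ times a fixed sign. So $\mathbb E|\hat g(S)|\ge\kappa$, and $|\hat g(S)|\ge\kappa/2$ with probability at least $\kappa/2$. Applying Fact 2.1 in $O(n/\kappa)$ trials lists $S$ except with probability $2^{-n}$. ∎

**Corollary 4.7.** *Over the uniform distribution, the following hold.*

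1. *For $1/\mathrm{poly}(n)\le\eta\le1/4$, parities admit no provable defense with error $1/4-\eta$.*
2. *For $m\le\mathrm{poly}(n)$ and $1/\mathrm{poly}(n)\le\varepsilon\le1$, decision trees with $m$ leaves admit no provable defense with error $(\varepsilon/(10m))^2$ against $\varepsilon$-approximate extraction.*

*Proof.* We verify the hypothesis of Corollary 4.3. Assume that every batch satisfies (2) and that at most a $\delta$ fraction of the replies are incorrect. Then more than half of the rounds have error at most $2\delta$.

For parities, the true parity has correlation at least $4\eta$ in those rounds, so it belongs to $\Lambda(v)$. It agrees with at least $3/4+\eta$ of all replies. By (2), any other parity agrees with at most $3/4-\eta+\eta^2/4$ of them. Output the member of $\Lambda(v)$ with the most agreements.

For trees, take $\eta=\varepsilon/(10m)$, so that $\delta=\eta^2$. Except with probability $N2^{-n}$, on every batch the empirical mean of every $f\chi_S$ is within $\eta^2$ of $\hat f(S)$. In a round of error at most $2\delta$, the observed correlation is then within $5\eta^2\le\eta$ of $\hat f(S)$. So $\Lambda(v)$ contains every $S$ with $|\hat f(S)|\ge2\eta$.

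The observed correlation $c_S$ over the whole transcript is within $3\eta^2$ of $\hat f(S)$. By Parseval's identity and Fact 2.1,
$$\mathbb E\Big(f-\sum_{S\in\Lambda(v)}c_S\chi_S\Big)^2\le\frac4{\eta^2}\cdot9\eta^4+2\eta m\le\varepsilon.$$
Output the sign of $\sum_{S\in\Lambda(v)}c_S\chi_S$. Its error is at most $\varepsilon$. ∎

## 5 Extension to Neural Networks

Since $\mathrm{ReLU}(t)=(t+|t|)/2$, a one-hidden-layer ReLU network can be written as
$$f(x)=\ell_0(x)+\sum_ja_j|\ell_j(x)|,$$
where each $\ell_j$ is affine and each $a_j\ne0$. For $j\ge1$, scale $\ell_j$ so that its slope vector has sup norm $1$ and its first nonzero slope is positive. Merge equal $\ell_j$, drop terms that cancel, and sort the rest. This normal form is the name of $f$.

We allow at most $k=\mathrm{poly}(n)$ neurons and rational coefficients of polynomial length. Labels are exact values of $f$. Write $\sigma_j=\mathrm{sign}(\ell_j)$, with $\mathrm{sign}(0)=1$.

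Inputs lie on a grid of step $\beta=2^{-p}$, where $p\le\mathrm{poly}(n)$. The benign distribution $D$ is the law of $z+e$. Here $z$ has any efficiently samplable distribution on grid points of $[0,B-1]^n$, with $1\le B\le\mathrm{poly}(n)$, and $e$ is independent and uniform on the grid points of $[0,1)^n$. We call $z+[0,1)^n$ the *cell* of $z$. Taking $B=1$ gives the uniform distribution. Larger $B$ gives arbitrary data with noise of relative size $1/B$.

**Definition 5.1.** A network is *$\mu$-nondegenerate* if, for all distinct $i,j\ge1$:

1. $\Pr[\sigma_j(z+e)\ne\sigma_j(z+e')]\ge\mu$, where $e'$ is an independent copy of $e$;
2. $\mu\le\Pr_{x\sim D}[\sigma_i(x)=\sigma_j(x)]\le1-\mu$.

The width may exceed the dimension, and no linear independence is required.

**Theorem 5.2.** *Let $\mu\ge1/\mathrm{poly}(n)$, and let $\beta$ be at most a sufficiently small inverse polynomial. The $\mu$-nondegenerate networks are $\gamma$-extractable over $D$ for some $\gamma=\Omega(\mu^3/(k^2n^4B))$. Consequently, they admit no provable defense with error $\gamma/256$.*

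We first show that an input is rarely close to two neurons' hyperplanes at once.

**Lemma 5.3.** *Let $f$ be $\mu$-nondegenerate, let $i,j\ge1$ be distinct, and let $x\sim D$. If $t\ge\beta$, then $\Pr[|\ell_j(x)|\le t]\le3t$. If also $t\le\mu/12$, then*
$$\Pr\big[|\ell_i(x)|\le t\text{ and }|\ell_j(x)|\le t\big]\le75nBt^2/\mu.$$

*Proof.* Let an affine function have slope $\pm b$ in some coordinate. Fix $z$ and all other coordinates of $e$. The function then lies in $[-t,t]$ with probability at most $2t/b+\beta$. Taking $b=1$ proves the first bound.

For the second, choose a coordinate $q$ in which $\ell_i$ has slope $\pm1$. Choose $\kappa\in[-1,1]$ so that $\ell'=\ell_j-\kappa\ell_i$ does not depend on $x_q$. Let $b$ be the sup norm of the slope vector of $\ell'$.

On the event in question, $|\ell'|\le2t$. If the event is nonempty, then $|\ell'|\le w:=2t+nBb$ throughout $[0,B]^n$. Wherever $|\ell_j|>w$, we then have $\sigma_j=\mathrm{sign}(\kappa)\sigma_i$. Condition 2 gives $\mu\le\Pr[|\ell_j|\le w]\le3w$, so $b\ge\mu/(6nB)$. Hence
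$$\Pr[|\ell'|\le2t]\le4t/b+\beta\le25nBt/\mu.$$
The value of $\ell'$ is determined by $z$ and the coordinates of $e$ other than $q$. Conditioned on these, $|\ell_i|\le t$ with probability at most $3t$. ∎

*Proof of Theorem 5.2.* We first give an extractor for all $\mu$-nondegenerate networks. Let $\Delta$ be the largest power of two not exceeding $\mu^2/(1000k^2n^2B)$. Put
$$\pi=\Delta\mu/n,\qquad\gamma=\pi/(64n),$$
and assume $\beta\le\pi/(100(n+k))$. Let $u_1,\dots,u_n$ be the standard basis.

**A trial.** Sample $x=z+e$ and a uniform $q\in[n]$, and put $x'=x+\Delta u_q$. Consider the $2n+2$ points $x$, $x'$, $x+\beta u_i$ and $x'+\beta u_i$ for $i\in[n]$. If any lies outside the cell of $z$, abandon the trial.

Otherwise, query $g$ at these points. Interpolate an affine function $L$ through the $n+1$ points at $x$, and an affine function $L'$ through those at $x'$. If $J=L'-L$ is nonconstant, record the term $\mathrm{sign}(J(x'))\,|J|/2$ in normal form.

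**Every neuron is crossed often.** Fix $j$. On an axis-parallel grid line in a cell, $\sigma_j$ takes one value on an initial fraction $a$ of the points and the other value on the rest. Resampling the position changes $\sigma_j$ with probability $2a(1-a)$. A step of length $\Delta$ stays in the cell and changes $\sigma_j$ with probability
$$\min(a,1-a,\Delta)\ge\Delta\cdot2a(1-a).$$
By condition 1 and a hybrid argument over coordinates, the $n$ resampling probabilities sum to at least $\mu$. So with probability at least $\pi$, the point $x'$ is in the cell and $\sigma_j(x)\ne\sigma_j(x')$.

**Errors are rarer.** Each query point is a translate of a uniform point of the cell. Restricted to the event that it stays in the cell, its distribution is therefore dominated by $D$. This and Lemma 5.3 give the following bounds.

| Bad event | Probability at most |
|---|---|
| $x'$ is in the cell, but the trial is abandoned | $2n\beta$ |
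| Some query is answered incorrectly | $(2n+2)\gamma$ |
| $x'$ is in the cell, and some $\ell_j$ with $j\ge1$ lies in $[-\beta,\beta]$ at $x$ or $x'$ | $6k\beta$ |
| Two neurons change sign between $x$ and $x'$ | $\binom k2\cdot75nB\Delta^2/\mu$ |

The last row uses the fact that a neuron which changes sign has $|\ell_j(x)|\le\Delta$. Each bound is at most $\pi/16$.

If a trial is completed with no bad event, then $L$ and $L'$ are the true affine pieces of $f$. If no neuron changes sign, $J=0$. If neuron $j$ does, then $J=2a_j\sigma_j(x')\ell_j$, and the recorded term is exactly $a_j|\ell_j|$. Each true term is thus recorded with probability at least $3\pi/4$. All false terms together are recorded with probability at most $\pi/4$.

**Recovery.** Perform $\lceil n/\pi\rceil$ trials, and keep the terms recorded in at least a $\pi/2$ fraction of them. By the Chernoff bounds, these are exactly the true terms, except with probability $(k+1)e^{-\Omega(n)}$. Subtract them from $g$, and interpolate $\ell_0$ at a fresh sample and its $n$ neighbors. This last step fails with probability at most $n\beta+(n+1)\gamma<1/10$.

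**Recognizability.** By Hoeffding's inequality and a union bound over names, some polynomial-size sample of triples $(z,e,e')$ estimates every probability in Definition 5.1, for every network, within $\mu/4$. Fix it as advice. Let $\mathcal H$ consist of the normal forms that are $3\mu/4$-nondegenerate on this sample.

Then $\mathcal H$ is efficiently recognizable and contains every $\mu$-nondegenerate network. All its members are $\mu/2$-nondegenerate, so the extractor with parameter $\mu/2$ satisfies Definition 3.5. Theorem 4.5 gives the final assertion. ∎

## 6 A Provably Secure Observational Defense

We now show that approximate extraction does not suffice for Theorem 4.5. The construction reveals key bits through pairs of related queries, in the spirit of [6]. It uses a chain of keys to avoid circularity, as leveled homomorphic encryption does [7].

**Theorem 6.1.** *If one-way functions exist, there are a Boolean model class and an efficient OMED with the following properties over the uniform distribution.*

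1. *For $2^{-n}\le\gamma\le1/64$, every model can be efficiently learned to error $64\gamma$ from any oracle of error at most $\gamma$.*
2. *The OMED answers polynomially many uniform queries correctly, except with negligible probability.*
3. *For a random model, every efficient adaptive client facing the OMED outputs a hypothesis of expected error at least $1/2-\mathrm{negl}(n)$. The proof uses the client as a black box.*

*Proof.* One-way functions yield a pseudorandom function family $F_k:\{0,1\}^{2n}\to\{0,1\}$ with $n$-bit keys [10, 12]. For $w\in\{0,1\}^n$, let the *level* $\lambda(w)$ be the position of its first $1$, or $n+1$ if there is none. A model has keys $k_1,\dots,k_{n+1}$. With $k_0=0^n$, it computes
$$f(b,z,w)=F_{k_{\lambda(w)}}(z,w)\oplus b\,\langle k_{\lambda(w)-1},z\rangle$$
for $b\in\{0,1\}$ and $z,w\in\{0,1\}^n$. The OMED rejects as soon as two queries share the pair $(z,w)$. Property 2 is the birthday bound.

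For property 1, put $L=\lfloor\log_2(1/(16\gamma))\rfloor$. On each level $j$ with $2\le j\le L$, the oracle $g$ has conditional error at most $2^j\gamma\le1/16$. For random $(z,w)$ on that level,
$$g(0,z,w)\oplus g(1,z,w)=\langle k_{j-1},z\rangle$$
with probability at least $7/8$. Evaluating this at $z$, and at $z$ with its $i$-th bit flipped, gives the $i$-th bit of $k_{j-1}$ with probability at least $3/4$. Majority votes recover $k_1,\dots,k_{L-1}$. These determine $f$ on all levels below $L$. The other levels have mass $2^{1-L}\le64\gamma$.

For property 3, choose the keys independently and uniformly. Treat a uniform test point as one last query, whose label is compared with the hypothesis. It collides with an earlier query with negligible probability. In hybrid $j$, queries of level at least $j$ receive fresh random labels. Hybrid $n+2$ is the real game.

In hybrid $j+1$, the key $k_j$ is used only as the key of $F$ on level $j$. We may therefore replace $F_{k_j}$ by a random function. Answered queries have distinct pairs $(z,w)$, so their labels on level $j$ become independent and uniform. This is hybrid $j$. In hybrid $1$, the test label is independent of the hypothesis. ∎

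**Remark 6.2** (The barrier need not come with an attack). Let $G$ be a random oracle, and put $f_k(b,z)=G(k,z)\oplus b\langle k,z\rangle$. The argument above recovers $k$ exactly from any oracle of error $1/16$. Yet a monitor that rejects repeated values of $z$ returns independent uniform labels, unless the client evaluates $G$ at the key $k$. A client making $Q$ evaluations does so with probability at most $Q2^{-n}$. So no relativizing argument can strengthen Theorem 4.5 to give an efficient attack.

## 7 Conclusion

If a model can be recovered exactly from every slightly corrupted copy of it, then watching the client cannot be proved to protect it by a black-box reduction from a bounded-round assumption. This includes nondegenerate shallow ReLU networks, and it holds however powerful the defense is. Any further robust extraction algorithm, for example for deep networks, extends the barrier at once.

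Two questions remain. Does the barrier hold for natural classes when the client may send only one batch? And can the method of Theorem 6.1, which relies on secrets that govern ever rarer inputs, protect a natural class of models?

## References

[1] D. Boneh and R. Venkatesan. Breaking RSA may not be equivalent to factoring. EUROCRYPT, 1998.

[2] R. Canetti and A. Karchmer. Covert learning: How to learn with an untrusted intermediary. TCC, 2021.

[3] N. Carlini, M. Jagielski, and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[4] S. Chen, A. Klivans, and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. NeurIPS, 2021.

[5] J.-S. Coron. Optimal security proofs for PSS and other signature schemes. EUROCRYPT, 2002.

[6] A. Elbaz, H. Lee, R. Servedio, and A. Wan. Separating models of learning from correlated and uncorrelated data. JMLR, 2007.

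[7] C. Gentry. Fully homomorphic encryption using ideal lattices. STOC, 2009.

[8] C. Gentry and D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. STOC, 2011.

[9] B. Ghazi, P. Manurangsi, and T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912. To appear at ICLR 2027.

[10] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. JACM, 1986.

[11] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[12] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[14] J. Holmgren and R. Jawale. Locally covert learning. ITC, 2023.

[15] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. SIAM J. Comput., 2010.

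[16] M. Juuti, S. Szyller, S. Marchal, and N. Asokan. PRADA: Protecting against DNN model stealing attacks. EuroS&P, 2019.

[17] A. Karchmer. Theoretical limits of provable security against model extraction by efficient observational defenses. SaTML, 2023.

[18] S. C. Khilar. The limits of query monitoring against distributed model extraction. arXiv:2610.13083, 2026.

[19] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.

[20] S. Milli, L. Schmidt, A. Dragan, and M. Hardt. Model reconstruction from model explanations. FAT*, 2019.

[21] R. Pass. Limits of provable security from standard assumptions. STOC, 2011.

[22] R. Richardson and J. Kilian. On the concurrent composition of zero-knowledge proofs. EUROCRYPT, 1999.

[23] F. Tramèr, F. Zhang, A. Juels, M. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.

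[24] F. Unger. A probabilistic inequality with applications to threshold direct-product theorems. FOCS, 2009.
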